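# Search-and-Rescue Rendezvous on Networks: What $k$ Gifts Are Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the search-and-rescue rendezvous problem of Leone and Alpern, a player may drop a gift for the other to find. They treated the line and asked about the planar grid and arbitrary graphs. We study these cases for any number $k$ of gifts. Time is discrete, the players may randomize, and both know the graph, but their maps differ by an unknown symmetry. On every finite connected vertex-transitive graph with $n\ge2$ vertices and diameter $\Delta$, the least expected time is within absolute constant factors of
$$\Delta+\sqrt n+\frac n{k+1}.$$
On $\mathbb Z^d$, with initial distance at most a known $D$, it is of order $D+D^{d/2}+D^d/(k+1)$, with constants depending on $d$. For any finite connected graph and any symmetry group, with worst-case starting points, we give an explicit formula that is correct up to a factor $O((1+\log\Delta)^{3/2})$.

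## 1 Introduction

Two players who cannot communicate are placed in a dark region and wish to meet in least expected time. Leone and Alpern [15] added a second way to succeed: a player can leave a *gift*, such as water or a message, somewhere along his path. In their game $G_1$, Player II is a rescuer, and play stops when Player I meets him or finds his gift. In $G_2^{or}$ and $G_2^{and}$ both players carry gifts. Play then stops on meeting, or when one of them (respectively, each of them) has found a gift of the other.

For players starting 16 apart on the line, they showed, up to a small numerical tolerance, that these three games lower the rendezvous value from 26 to 21, 20 and 24. They proposed the planar grid and arbitrary graphs as the next cases.

On the line, gifts can save only a constant factor. On a network they can change the order of the search time. We ask how much $k$ gifts save, how many are worth carrying, and where they should be dropped.

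There are three evident obstacles on a vertex-transitive network with $n$ vertices and diameter $\Delta$. The players may have to travel a distance of order $\Delta$. Their paths are unlikely to intersect before time of order $\sqrt n$. And each has only $k+1$ targets to look for, which takes time of order $n/(k+1)$. Our main result, Theorem 1, says that there is no other obstacle. The constants do not depend on the network, its degree or its symmetry group. Theorem 2 treats all finite networks, with a logarithmic loss. Table 1 summarizes the results.

| Network | Order of the value | Order of the number of useful gifts |
|---|---|---|
| Line, distance at most $D$ | $D$ | $1$ |
| $\mathbb Z^2$, distance at most $D$ | $D+D^2/(k+1)$ | $D$ |
| $\mathbb Z^d$, fixed $d\ge3$, distance at most $D$ | $D^{d/2}+D^d/(k+1)$ | $D^{d/2}$ |
| Finite vertex-transitive | $\Delta+\sqrt n+n/(k+1)$ | $\min(\sqrt n,\,n/\Delta)$ |
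| Finite, worst-case starts | formula (1), up to $O((1+\log\Delta)^{3/2})$ | |

*Table 1: Rendezvous values with $k$ gifts on connected networks.*

The bounds hold for all three games. They also hold if the gifts are only markers, so that the players must actually meet, and if two carriers must use the same mixed strategy. Unlike the results of [15], they give orders of magnitude and not exact values.

The difficulty is that the gifts must be close enough together to be laid quickly, yet a searcher should seldom run into many of them at once. Our main tool is a geometric dichotomy, Theorem 9. At any scale $r$, either a vertex-transitive graph grows at most linearly from that scale on, or it has two walks of length $r$ that intersect in order $r^2$ relative positions, as a horizontal and a vertical segment do in the plane. The proof uses the structure theorem of Tessera and Tointon [19]. For this reason the upper constant in Theorem 1 is not explicit.

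Section 2 reviews earlier work, and Section 3 defines the games and states the theorems. Section 4 presents the strategies. Section 5 proves the dichotomy, and Section 6 uses it to place the gifts. Section 7 proves the lower bounds. Sections 8 and 9 give consequences and examples.

## 2 Literature Review

Alpern [1] formalized rendezvous search, with a group of symmetries describing what the players cannot agree on in advance. We use that model. Alpern and Gal [2] solved the asymmetric problem on the line, and Anderson and Fekete [3] studied the plane. Dani, Hayes, Moore and Russell [9] considered vertex-transitive graphs without gifts.

Baston and Gal [5] allowed marks at the starting points on the line. Markers dropped at chosen times were studied by Leone and Alpern [16] and by Leone and Cohen [17]. In distributed computing, tokens and footprints are used to break symmetry between deterministic agents: see Kranakis et al. [14] for rings, Gao and Pelc [13] for the planar grid, and Das [10] for general graphs.

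The closest results to ours concern unlimited marking. Anderson and Weber [4] obtained expected time $O(\sqrt n)$ on the complete graph when messages can be left. Eguchi, Kitamura and Izumi [12] gave sublinear bounds for adjacent agents in graphs of large minimum degree with vertex identifiers. Peres, Sauerwald, Sousi and Stauffer [18] determined the order of the time at which the trails of two random walks on a transitive graph first intersect. On tori of side $L$ in dimensions 2 and 3 it is $L^2$. Theorem 1 gives the optimal orders $L$ and $L^{3/2}$.

On the geometric side, it is known that a vertex-transitive graph has either at least quadratic volume or linear growth; see DeVos and Mohar [11] and [19, Corollary 1.5]. Theorem 9 shows that the quadratic quantity can be realized by just two walks.

Several of our devices are borrowed. Choosing roles at random in each round goes back to [4]. Averaging translates over a ball is familiar from Coulhon and Saloff-Coste [8]. Separating fast growth from nilpotent structure is the usual way to apply [19], and commutator estimates of the kind in Proposition 8 appear in Breuillard and Tointon [7].

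## 3 Formalization of the Problems

The search region is a connected, locally finite graph $Q$ with at least two vertices, distance $d$ and diameter $\Delta\le\infty$. We are given a group $\Gamma$ of automorphisms of $Q$ with finite vertex stabilizers. This condition is automatic for finite graphs and for $\mathbb Z^d$.

In each time step a player stays still or moves to an adjacent vertex. Walks may include pauses. Player I is told his starting vertex $x$ on his own map, and II is told his starting vertex $y$ on his. If they follow walks $a(t)$ and $b(t)$ on their maps, their true positions are $a(t)$ and $gb(t)$. The *frame* $g\in\Gamma$ is unknown to both. They meet when they are at the same vertex at the same time.

A carrier has $k\ge0$ gifts. Dropping a gift takes no time, and it stays where it is dropped. A player observes only whether the other player, or a gift of the other player, is at his current vertex.

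We consider the games $G_1$, $G_2^{or}$ and $G_2^{and}$. We also consider the marker games, with one or two carriers, in which only a meeting stops play. With two carriers, we may also require both to use the same mixed strategy with independent randomization. **Every result below applies to each of these games.**

Let $T$ be the time at which play stops. For finite $Q$, the value $R_k$ is the infimum, over randomized strategies, of $\max_{x,y,g}\mathbb E T$. For transitive $\Gamma$, the value $R_k(D)$ is defined in the same way, with $x=y=o$ a fixed vertex and $g$ restricted by $d(o,go)\le D$. The players know $D$.

**Theorem 1 (Transitive networks).** *There is an absolute constant $C$ with the following property. Let $\Gamma$ be transitive, and let $V(r)$ be the number of vertices in a ball of radius $r$. For integers $k\ge0$ and $1\le D\le\Delta$, put*
$$F=D+\sqrt{V(D)}+\frac{V(D)}{k+1}.$$
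*Then*
$$\frac F{34}\le R_k(D)\le C\,\frac{V(3D)}{V(D)}\,F .$$
*The same bounds hold if $g$ is chosen uniformly from the permitted frames. In particular, if $Q$ has $n$ vertices, then*
$$R_k(\Delta)=\Theta\Big(\Delta+\sqrt n+\frac n{k+1}\Big).$$

For a finite network and any $\Gamma$, define
$$n_v(r)=\frac{|\Gamma v|}{|\{u\in\Gamma v: d(u,v)<r\}|},\qquad
\Phi=\min_v\ \max_{1\le r\le\Delta}\ r\left(\sqrt{n_v(r)}+\frac{n_v(r)}{k+1}\right),\tag{1}$$
where $r$ is an integer. Thus $n_v(r)$ measures how many places look like $v$ at resolution $r$.

**Theorem 2 (Arbitrary finite networks).** *There is an absolute constant $C$ such that, for every finite $Q$, every $\Gamma$ and every $k\ge0$,*
$$\frac{\Phi}{160}\le R_k\le C\,(1+\log_2\Delta)^{3/2}\,\Phi .$$

The proofs share the following notation. Implied constants are absolute unless stated otherwise. Fix a vertex $o$ and put
$$\|g\|=d(o,go),\qquad S_r=\{g\in\Gamma:\|g\|\le r\}.$$
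Then $\|g^{-1}\|=\|g\|$ and $\|gg'\|\le\|g\|+\|g'\|$. For $X\subseteq\Gamma$ let $\mu(X)=|X|/|\Gamma_o|$, where $\Gamma_o$ is the stabilizer of $o$. Then $V(r):=\mu(S_r)$ counts the vertices of the orbit $\Gamma o$ within distance $r$ of $o$.

For finite nonempty sets $A,B\subseteq\Gamma o$, put
$$X(A,B)=\{g:A\cap gB\ne\emptyset\},\qquad m(A,B)=\mu(X(A,B)).$$
So $X(A,B)$ is the set of frames in which a search of $A$ finds a gift laid on $B$. We have
$$X(uA,vB)=uX(A,B)v^{-1},\qquad X(B,A)=X(A,B)^{-1},\qquad m(A,\{o\})=|A|.$$
Finally, $\ell(A)$ is the length of a shortest closed walk from $o$ that visits all of $A$. We call such a walk a *tour* of $A$.

## 4 Upper bounds from patterns of gifts

All our strategies have one form. A *keeper* patrols his gifts, while a *seeker* searches randomly placed copies of a fixed set.

**Proposition 3 (The strategies).** *Suppose that both players start at $o$ on their maps and that $g\in S_D$. Suppose that $|B|\le k$ or $B=\{o\}$, and that $s\ge1$ satisfies $S_D\,X(A,B)^{-1}\subseteq S_s$. Then the players can meet in expected time*
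$$O\left(\ell(B)+(\ell(A)+s)\frac{V(s)}{m(A,B)}\right).$$

**Proof.** Put $P=\max(1,\ell(B))$ and $p=m(A,B)/V(s)\le1$. In the first $P$ steps, each carrier tours $B$ and leaves a gift at each of its vertices. If $B=\{o\}$, no gift is needed.

In a *sortie*, the seeker chooses $u$ uniformly from $S_s$, walks to $uo$, follows the image under $u$ of the tour of $A$, and returns to $o$. This takes at most $\ell(A)+2s$ steps. If I is the seeker, he visits $gB$ whenever $u\in gX(A,B)^{-1}$, which has probability $p$. If II is the seeker, the same holds with $g^{-1}$ in place of $g$.

Divide the remaining time into rounds. The length of a round is the least multiple of $P$ that is at least $\lceil1/p\rceil(\ell(A)+2s)+P$. During a round the keeper repeats his tour of $B$, or stays still if $B=\{o\}$. The seeker makes $\lceil1/p\rceil$ independent sorties. The first time in the round that he finds a gift of the other player, he pauses there for $P$ steps. A keeper and a seeker therefore meet during a round with probability at least $1-1/e>1/2$.

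If the players may use different strategies, II is always the keeper. Otherwise each tosses a fair coin for his role in each round. In either case every round succeeds with probability at least $1/4$, whatever happened before. The expected number of rounds is at most 4. ∎

It remains to find sets with short tours and large $m(A,B)$.

**Proposition 4 (Random copies).** *Given $A,B$ and integers $j\ge1$, $s\ge0$, there are $u_1,\dots,u_j\in S_s$ such that $A'=\bigcup_i u_iA$ satisfies*
$$\ell(A')\le j(\ell(A)+2s),\qquad \frac1{m(A',B)}\le\frac1{j\,m(A,B)}+\frac1{V(s)}.$$
*The same holds with the roles of $A$ and $B$ exchanged.*

**Proof.** The first inequality holds for every choice of the $u_i$. Let $X=X(A,B)$ and $x=\mu(X)$, and choose the $u_i$ independently and uniformly. A given element lies in $u_iX$ with probability at most $x/V(s)$. So $f=\sum_i\mathbf 1_{u_iX}$ satisfies
$$\int f\,d\mu=jx,\qquad \mathbb E\int f^2\,d\mu\le jx+\frac{j^2x^2}{V(s)}.$$
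Fix a choice for which $\int f^2d\mu$ obeys this bound. The support of $f$ is $X(A',B)$, so the Cauchy–Schwarz inequality gives $(jx)^2\le m(A',B)\int f^2d\mu$. ∎

**Corollary 5 (Repeated doubling).** *Let $A_0\subseteq\Gamma o$ be finite and nonempty, and let $q,s_1,\dots,s_q$ be nonnegative integers. There are $A,B$ with $|B|\le2^q$ and*
$$\ell(A),\ell(B)\le2^q\ell(A_0)+2\sum_{j=1}^q2^js_j,\qquad
\frac1{m(A,B)}\le\frac{4^{-q}}{|A_0|}+6\sum_{j=1}^q\frac{4^{-j}}{V(s_j)}.$$

**Proof.** Start from $(A_0,\{o\})$. For $j=q,q-1,\dots,1$, apply Proposition 4 with two copies and radius $s_j$, first to one set and then to the other. This step replaces each tour length $\ell$ by at most $2\ell+4s_j$. It replaces $1/m$ by at most $1/(4m)+3/(2V(s_j))$. It is followed by $j-1$ further steps, which gives the stated sums. ∎

**Proof of the upper bound in Theorem 2.** Let $o$ attain the minimum in (1), and put $\omega=|\Gamma o|$ and $h=1+\lfloor\log_2\Delta\rfloor$. The players use the first $\Delta\le\Phi$ steps to reach $o$ on their maps.

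Let $2^q$ be the largest power of two not exceeding $\min(\max(k,1),\Phi)$. For $1\le r\le\Delta$, (1) gives
$$r^2n_o(r)\le\Phi^2,\qquad r\,n_o(r)\le\Phi\min(k+1,\Phi)\le4\cdot2^q\Phi.\tag{2}$$

We first bound the length of a tour of the whole orbit. For $0\le i\le h$, let $Y_i$ be a maximal subset of $\Gamma o$ with pairwise distances at least $2^i$. Then $Y_0=\Gamma o$, and $Y_h$ is a single vertex. For $i<h$, put $r=\lceil2^{i-1}\rceil$. The open balls of radius $r$ about the points of $Y_i$ are disjoint, so $|Y_i|\le n_o(r)$. Join each point of $Y_i$ to $Y_{i+1}$ by a path of length at most $2^{i+1}\le4r$. By (2), the resulting connected subgraph has at most $16h2^q\Phi$ edges. Hence $\ell(\Gamma o)\le32h2^q\Phi$.

Cut this tour into $4^q$ intervals of equal length. One of them contains at least $\omega/4^q$ points of the orbit. Translating these points so that the first is $o$, we obtain a set $A_0$ with
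$$|A_0|\ge\omega/4^q,\qquad 2^q\ell(A_0)\le64h\Phi.$$

Apply Corollary 5 with $s_j=\min(\Delta,\lfloor\sqrt h\,\Phi2^{-j}\rfloor)$. There are two kinds of index.

- If $s_j<\Delta$, then $\Phi/\Delta<2^j\le\Phi$. There are at most $h$ such indices. Each has $2^js_j\le\sqrt h\,\Phi$ and, by (2), $\omega/V(s_j)=n_o(s_j+1)\le4^j/h$.
- If $s_j=\Delta$, then $V(s_j)=\omega$. These terms $2^js_j$ form a geometric series with sum at most $2\sqrt h\,\Phi$.

It follows that $\ell(A),\ell(B)=O(h^{3/2}\Phi)$ and $\omega/m(A,B)\le1+6(1+\tfrac13)=9$. If $k\ge1$ then $|B|\le k$, and if $k=0$ then $B=\{o\}$. Since $S_\Delta=\Gamma$, Proposition 3 with $s=D=\Delta$ completes the proof. ∎

## 5 Crossing walks when the network is transitive

Repeated doubling loses a little at every scale, and in the plane these losses add up. We now remove them. In this section and the next, $\Gamma$ is transitive.

Let $M(r)$ be the maximum of $m(A,B)$ over vertex sets $A,B$ of walks of $r-1$ steps from $o$. Then $M$ is nondecreasing and $M(1)=1$. Cutting each of two walks into $j$ pieces and translating the pieces to $o$ shows that
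$$M(jr)\le j^2M(r).\tag{3}$$

We use the following case of [19, Corollary 2.4], with exponent 6 and $\lambda=1/2$. It rests on the structure theory of approximate groups [6].

**Theorem 6 (Tessera–Tointon).** *There are absolute positive integers $s_0,\kappa$ with the following property. Let $\Gamma$ be a transitive group of automorphisms of a connected, locally finite graph, and suppose that $V(s)\le s^6$ for some integer $s\ge s_0$. Then $\Gamma$ has a normal subgroup $H$ such that:*

1. *every $H$-orbit has diameter at most $\sqrt s$;*
2. *$\Gamma/H$ has a nilpotent subgroup $N$ whose index, step and number of generators are at most $\kappa$;*
3. *in the action of $\Gamma/H$ on the set of $H$-orbits, every stabilizer has order at most $\kappa$.*

We need two facts about groups. In both, $\Sigma$ is a finite symmetric generating set containing the identity, and $\operatorname{len}$ is word length. The size of $\Sigma$ is unrestricted.

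**Proposition 7 (Abelian groups).** *Let $Z$ be an abelian group generated by $\Sigma$, and let $r\ge1$ be an integer. At least one of the following holds.*

*(a) There are sequences $a_0,\dots,a_r$ and $b_0,\dots,b_r$, starting at $0$ and with increments in $\Sigma$, whose $(r+1)^2$ differences $a_i-b_j$ are distinct.*

*(b) There is $t\in\Sigma$ such that every $z\in Z$ can be written as $jt+w$, with $|j|\le\operatorname{len}(z)$ and $\operatorname{len}(w)\le4r$.*

**Proof.** A vector $e\in\mathbb Z_{\ge0}^\Sigma$ represents the element $\sum_te_tt$. Call it *reduced* if it has least coordinate sum among vectors representing that element, and is lexicographically first among those. This ordering is preserved by adding a fixed vector. Hence every nonnegative vector coordinatewise below a reduced vector is reduced. Distinct reduced vectors represent distinct elements.

Suppose (a) fails. Then no reduced vector splits into two parts with disjoint supports and each with sum at least $r$. Otherwise, take chains $0=f_0\le\dots\le f_r$ and $0=f'_0\le\dots\le f'_r$ below the two parts, increasing by unit vectors. The vectors $f_i+f'_j$ are distinct and reduced. The elements represented by the $f_i$, and the negatives of those represented by the $f'_j$, would satisfy (a).

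It follows that, in a reduced vector, the coordinates other than a largest one sum to less than $3r$. This is immediate if the largest is at least $r$. If all are below $r$ and the total is at least $3r$, some of them have sum in $[r,2r)$, which gives a forbidden split.

So every $z$ can be written as $ct'+w$, where $t'\in\Sigma$, $\operatorname{len}(ct')=c\le\operatorname{len}(z)$ and $\operatorname{len}(w)<3r$. Call a generator $t'$ *long* if $\operatorname{len}(rt')=r$. If $c<r$, then $\operatorname{len}(z)<4r$ and we may take $j=0$. Otherwise $t'$ is long. In particular, (b) holds if there is no long generator.

Now fix a long generator $t$, and let $t'$ be any long generator. Since (a) fails for $a_i=it$ and $b_j=jt'$, there is a relation $pt=p't'$ with $|p|,|p'|\le r$, not both zero. Comparing lengths gives $|p|=|p'|\ge1$. Dividing $c$ by $|p|$, we obtain $ct'=jt+c't'$ with $|j|\le c$ and $0\le c'<r$. This proves (b). ∎

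**Proposition 8 (Nilpotent groups).** *Let $N$ be nilpotent of step at most $\kappa$, and suppose it can be generated by $\kappa$ elements. Let $\Sigma$ generate $N$, and let $t\in\Sigma$ and $r\ge1$. Suppose that every element of $N$ is congruent modulo $[N,N]$ to some $t^jw$ with $\operatorname{len}(w)\le4r$. Then every element of $[N,N]$ has length at most $\lambda r$, where $\lambda$ depends only on $\kappa$.*

**Proof.** Let $N_1=N$ and $N_{i+1}=[N,N_i]$. The commutator induces a map
$$N/N_2\times N_i/N_{i+1}\longrightarrow N_{i+1}/N_{i+2}$$
that is a homomorphism in each variable and whose values generate the target. By hypothesis, $N/N_2$ is generated by $t$ and $\kappa$ elements of length at most $4r$. So every element of $N_{i+1}$ is, modulo $N_{i+2}$, a product of $\kappa+1$ commutators $[x,y]$ with $\operatorname{len}(x)\le4r$ and $y\in N_i$.

For $i=1$, write $y\equiv t^jw$ and $x^j\equiv t^{j'}w'$ modulo $N_2$, with $w,w'$ of length at most $4r$. Modulo $N_3$,
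$$[x,y]\equiv[x,t^j][x,w]\equiv[x^j,t][x,w]\equiv[w',t][x,w].$$
Thus every class in $N_2/N_3$ has a representative of length at most $\lambda_2r$, where $\lambda_2=32(\kappa+1)$.

For $i\ge2$, replace $y$ inductively by a representative of its class modulo $N_{i+1}$ of length at most $\lambda_ir$. This gives representatives for $N_{i+1}/N_{i+2}$ of length at most $\lambda_{i+1}r$, where $\lambda_{i+1}=(\kappa+1)(8+2\lambda_i)$. Since $N_{\kappa+1}$ is trivial, $\lambda=\lambda_2+\dots+\lambda_\kappa$ suffices. ∎

**Theorem 9 (Crossing or linear growth).** *There are an absolute constant $c_0\in(0,1]$ and an absolute integer $C_0\ge2$ such that, for transitive $\Gamma$ and every integer $r\ge1$, either*
$$M(r)\ge c_0r^2,$$
*or*
$$V(L)\le\frac{4L}{r}\,V(C_0r)\quad\text{for all integers }L\ge r.$$

**Proof.** If $r<9s_0$, the first alternative follows from $M(r)\ge1$. Assume $r\ge9s_0$.

**Case 1: $V(s)>s^6$ for all integers $s\in[s_0,r]$.** Let $q$ be the largest integer with $9s_02^q\le r$. Apply Corollary 5 with $A_0=\{o\}$ and $s_j=s_02^{\lceil(q-j)/2\rceil}$ for $1\le j\le q$. These radii lie in $[s_0,r]$, so $V(s_j)\ge8^{q-j}$. We obtain
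$$\ell(A),\ell(B)\le2s_02^q\sum_{i\ge0}2^{-\lfloor i/2\rfloor}=8s_02^q\le r-1$$
and
$$\frac1{m(A,B)}\le4^{-q}\Big(1+6\sum_{i\ge0}2^{-i}\Big)=13\cdot4^{-q}.$$
Hence $M(r)\ge r^2/(13\,(18s_0)^2)$.

**Case 2: $V(s)\le s^6$ for some integer $s\in[s_0,r]$.** Take $H$ and $N$ from Theorem 6. Then $H\subseteq S_r$. Let $\Gamma'$ be the preimage of $N$ in $\Gamma$, and put $\Sigma=\Gamma'\cap S_{2\kappa+1}$.

By transitivity, every $g\in S_L$ with $L\ge1$ is a product $\sigma_1\cdots\sigma_L$ of elements of $S_1$. Since $\Gamma'$ has index at most $\kappa$, its right cosets have representatives in $S_\kappa$. We represent $\Gamma'$ itself by the identity. Let $f_i$ represent $\Gamma'\sigma_1\cdots\sigma_i$, with $f_0=1$. Then $f_{i-1}\sigma_if_i^{-1}\in\Sigma$, so
$$g=g'f_L\quad\text{with }g'\in\Sigma^L,\ \|f_L\|\le\kappa.\tag{4}$$
If $g\in\Gamma'$ then $f_L=1$, so $\Sigma$ generates $\Gamma'$. Apply Proposition 7 to $Z=N/[N,N]$ and the image of $\Sigma$.

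Suppose (a) holds. Lift the increments to $\Sigma$. This gives elements $\alpha_i,\beta_j\in\Gamma'$ with images $a_i,b_j$, such that $\alpha_0=\beta_0=1$ and $\alpha_{i-1}^{-1}\alpha_i,\ \beta_{j-1}^{-1}\beta_j\in\Sigma$. The sets $A=\{\alpha_io\}$ and $B=\{\beta_jo\}$ lie on walks from $o$ of at most $(2\kappa+1)r\le4\kappa r-1$ steps.

The sets $\alpha_i(\Gamma_o\cap H)\beta_j^{-1}$ lie in $X(A,B)$. They are disjoint, because their images $a_i-b_j$ in $Z$ are distinct. Each has measure at least $1/\kappa$, because $\Gamma_o/(\Gamma_o\cap H)$ embeds in the stabilizer of the orbit $Ho$ in $\Gamma/H$. So $M(4\kappa r)\ge r^2/\kappa$, and (3) gives $M(r)\ge r^2/(16\kappa^3)$.

Suppose instead that (b) holds, and lift its generator to $t\in\Sigma$. Let $L\ge r$ and $g\in S_L$. By (4), (b) and Proposition 8,
$$g=t^jw\,\eta\,f_L,$$
where $|j|\le L$, $\eta\in H$, and $w$ is a product of at most $(4+\lambda)r$ elements of $\Sigma$. Put $i=\lfloor j/r\rfloor$. Then
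$$\|t^{-ir}g\|\le(2\kappa+1)(5+\lambda)r+r+\kappa\le C_0r$$
for an absolute $C_0$. The index $i$ takes at most $2L/r+2\le4L/r$ values. So $S_L$ is covered by at most $4L/r$ translates of $S_{C_0r}$, which gives the second alternative. ∎

## 6 Where to drop the gifts

The keeper works at the largest available scale at which two walks cross well. He lays his gifts along copies of one of the walks. The seeker repeats the other along a geodesic.

**Proposition 10 (The pattern).** *There is an absolute $c>0$ such that, for transitive $\Gamma$ and all integers $k\ge1$ and $1\le D\le\Delta$, there are sets $A,B$ with*
$$|B|\le k,\qquad\ell(B)\le8C_0k,\qquad\ell(A)\le5D,\qquad X(A,B)\subseteq S_{2D},$$
$$m(A,B)\ge c\,\min(kD,\,V(D)).$$

**Proof.** Let $r$ be the largest integer with
$$1\le r\le\min(k,\lceil D/2\rceil)\quad\text{and}\quad M(r)\ge c_0r^2.$$
It exists because $M(1)=1$. Let $A_0,B_0$ attain $M(r)$, and put $\rho=\min(D,C_0(r+1))$. Then
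$$\max(r,2r-2)\le\rho\le2C_0r,\qquad X(A_0,B_0)\subseteq S_{2r-2}\subseteq S_\rho.\tag{5}$$

Apply Proposition 4 to $B_0$, with $\lfloor k/r\rfloor\ge k/(2r)$ copies and radius $\rho$. The resulting set $B$ has $|B|\le k$ and $\ell(B)\le(k/r)\,4\rho\le8C_0k$. Moreover $X(A_0,B)\subseteq S_{2\rho}$, and
$$m(A_0,B)\ge\tfrac12\min\big(c_0kr/2,\ V(\rho)\big).\tag{6}$$

Take a geodesic of length $D$ from $o$. For integers $0\le i\le D/(5\rho)$, choose $g_i\in\Gamma$ sending $o$ to the vertex at distance $5i\rho$ along it. Let $A=\bigcup_i g_iA_0$. Then
$$\ell(A)\le2D+2r\Big(\frac D{5\rho}+1\Big)\le5D.$$
The set $X(A,B)$ is the union of the sets $g_iX(A_0,B)$. An element of the $i$th set sends $o$ to within $2\rho$ of $g_io$. So these sets are disjoint and lie in $S_{2D}$. There are at least $D/(5\rho)$ of them, and therefore
$$m(A,B)\ge\frac D{5\rho}\,m(A_0,B).$$

If the first term attains the minimum in (6), we get $m(A,B)\ge c_0kD/(40C_0)$. This always happens when $r=k$, since (5) gives $V(\rho)\ge c_0r^2$.

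Otherwise $r<k$ and $m(A,B)\ge DV(\rho)/(10\rho)$. If $\rho=D$, this is $V(D)/10$. If $\rho<D$, then $\rho=C_0(r+1)$ and $r+1\le\min(k,D/2)$. By the maximality of $r$, the first alternative of Theorem 9 fails at $r+1$. The second gives
$$V(D)\le\frac{4D}{r+1}V(\rho)=4C_0\frac{DV(\rho)}{\rho},$$
so $m(A,B)\ge V(D)/(40C_0)$. ∎

**Proof of the upper bound in Theorem 1.** Write $V=V(D)$ and $K=V(3D)/V$.

If $k=0$, let $A$ be a geodesic of length $D$ from $o$, and let $B=\{o\}$. Then $m(A,B)=D+1$ and $X(A,B)\subseteq S_D$. Proposition 3 with $s=3D$ gives expected time $O(V(3D))=O(KF)$.

If $k\ge1$, use only $k'=\min(k,\lceil\sqrt V\rceil)$ gifts. Apply Proposition 3, with $s=3D$, to the sets given by Proposition 10 for $k'$. The expected time is
$$O\Big(k'+\frac{D\,V(3D)}{\min(k'D,V)}\Big)=O\Big(k'+K\Big(\frac V{k'}+D\Big)\Big).$$
This is $O(KF)$, since $k'\le2\sqrt V$ and $V/k'\le\sqrt V+2V/(k+1)$. ∎

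## 7 Bounding the values from below

None of our games stops before the players meet or one finds a gift of the other. It therefore suffices to treat $G_2^{or}$ with unrestricted strategies. In that game the players learn nothing until play stops. After conditioning on their randomization, each has a fixed walk and at most $k$ fixed dropping points on it.

**Proof of the lower bound in Theorem 1.** Let $g$ be uniform on $S_D$, and write $V=V(D)$. For given vertices $a,b$, the event $a=gb$ has probability at most $1/V$. For an integer $t$, the event $T<t$ is contained in a union of at most $\min(t^2,(2k+1)t)$ such events. Hence $\mathbb P(T\ge t)\ge1/2$ whenever
$$t\le\theta:=\max\Big(\sqrt{V/2},\ \frac V{4k+2}\Big).$$

Next take $t=\lceil D/6\rceil$. If $T<t$, then $\|g\|\le2(t-1)$. The ball of radius $D$ about $o$ contains two disjoint balls of radius $2(t-1)$, centred at $o$ and at a vertex at distance $4(t-1)+1$. So again $\mathbb P(T\ge t)\ge1/2$.

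Together these give
$$\mathbb ET\ge\tfrac12\max(\lceil D/6\rceil,\lfloor \theta\rfloor)\ge\max\Big(\frac D{12},\ \frac{\sqrt V}6,\ \frac V{16(k+1)}\Big)\ge\frac F{34}.\qquad∎$$

**Proof of the lower bound in Theorem 2.** Players who start at distance $\Delta$ need time at least $\Delta/2$. We may therefore assume $\Phi\ge40\Delta$. Put $t=\lfloor\Phi/40\rfloor\ge\Delta$, fix any $x,y$, and let $g$ be uniform on $\Gamma$.

Suppose that all points of a vertex set $A$ are at distance less than $r/4$ from $v$, and all points of $B$ are at distance less than $r/4$ from $w$. We claim that
$$\mathbb P(A\cap gB\ne\emptyset)\le1/n_v(r).\tag{7}$$
Indeed, if $g$ and $g_0$ both give an intersection, then $d(v,gw)<r/2$ and $d(v,g_0w)<r/2$. Hence $d(v,gg_0^{-1}v)<r$. For fixed $g_0$, this last event has probability $1/n_v(r)$.

For each vertex $v$, let $r(v)$ attain the inner maximum in (1). Divide the times $0,\dots,t-1$ into consecutive blocks as follows. A block that begins with I at $v$ has *scale* $r=r(v)$ and consists of $\lceil r/4\rceil$ times. The last block may be cut short. The scales sum to at most $4t+\Delta\le5t$.

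Within a block, each player stays at distance less than $r/4$ from where he began it. Let $\pi$ be the probability that, during a given block, I meets II or finds one of his gifts. Applying (7) to each gift, and to the positions of II during the block, gives
$$\pi\le\frac{k+1}{n_v(r)}.$$
Alternatively, cut the whole walk of II before time $t$ into at most $4t/r+1\le5t/r$ pieces of at most $\lceil r/4\rceil$ times each. Applying (7) to these pieces gives
$$\pi\le\frac{5t}{r\,n_v(r)}.$$

By the choice of $r$, either $r\,n_v(r)/(k+1)\ge\Phi/2$ or $r\sqrt{n_v(r)}\ge\Phi/2$. In the first case, the first estimate gives $\pi\le2r/\Phi$. In the second case, the second gives $\pi\le20tr/\Phi^2\le2r/\Phi$.

Summing over the blocks gives at most $10t/\Phi$. The same argument applies with the players exchanged. Thus $\mathbb P(T<t)\le20t/\Phi\le1/2$, and $\mathbb ET\ge t/2\ge\Phi/160$. ∎

## 8 Application of Theorem 1

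On a finite transitive network, take $D=\Delta$, so that $V(3D)=V(D)=n$. With unlimited gifts the value has order $\Delta+\sqrt n$. This order is reached exactly when $k+1$ is at least of order $\min(\sqrt n,n/\Delta)$. Below that threshold the speed-up is linear in $k+1$. The formula does not involve $\Gamma$. So replacing $\Gamma$ by a transitive subgroup, for example by giving the players a common compass, gains only a constant factor.

On $\mathbb Z^d$, the volume $V(D)$ has order $D^d$ and $V(3D)/V(D)$ is bounded, with constants depending only on $d$. This gives the first three rows of Table 1, with or without common directions.

The construction also gives a statement about groups.

**Corollary 11.** *Every connected Cayley graph of a finite group of order $n\ge2$, with diameter $\Delta$, has two walks of length $O(\Delta+\sqrt n)$ whose vertex sets $A,B$ satisfy $|AB^{-1}|\ge n/2$.*

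**Proof.** Let the group act by left multiplication, so that $m(A,B)=|AB^{-1}|$. Apply Proposition 10 with $D=\Delta$ and $k=\lceil\sqrt n\rceil$. Then apply Proposition 4 to $A$, with radius $\Delta$ and $\lceil n/m(A,B)\rceil=O(1+\sqrt n/\Delta)$ copies. The resulting pair has $1/m\le2/n$, and its tours are the required walks. ∎

The factor $V(3D)/V(D)$ in Theorem 1 cannot simply be deleted. Let $Q$ be the $\delta$-regular tree, let $\Gamma$ be the free product of $\delta$ groups of order two, and let $D=1$. The two walks can intersect only if one player visits the start of the other. By time $t$ this has happened for at most $2(t+1)$ of the $\delta+1$ frames. So $R_k(1)=\Omega(\delta)$ for every $k$, while $F=O(\sqrt\delta)$ when $k\ge\sqrt\delta$.

## 9 Application of Theorem 2

Given the orbits of $\Gamma$, the quantity $\Phi$ can be computed by one breadth-first search from each orbit. Theorem 2 therefore approximates the value of each of our games, on any finite network, in polynomial time. The following example, with $k=0$, shows that a logarithmic factor is needed in that theorem.

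**Proposition 12.** *There are finite networks with symmetry groups, of arbitrarily large diameter, for which $R_0=\Omega(\Phi\log\Delta)$.*

**Proof.** Let $q\ge8$. Take a tree with a centre and $q$ legs, of lengths $2,4,\dots,2^q$. Form $Q$ from copies of this tree indexed by $z\in\mathbb Z_2^q$, joining the tip of leg $i$ in copy $z$ to the same tip in copy $z+e_i$. Let $\Gamma=\mathbb Z_2^q$ translate the indices.

Centres whose indices differ only in the first $j$ coordinates are at distance less than $5\cdot2^j$. Hence $2^q\le\Delta\le7\cdot2^q$. For a centre $v$ it also follows that $r\,n_v(r)\le10\cdot2^q$ for all $r\le\Delta$. So $\Phi\le20\cdot2^q$.

Fix two walks. A meeting is possible only when both players are at the same position within their trees, and then for exactly one frame, the difference of their indices. Let $g_1,\dots,g_p$ be the distinct frames that arise in this way by time $t$, first arising at times $\tau_1<\dots<\tau_p$. Let $i_l$ be the highest coordinate in which $g_l$ and $g_{l+1}$ differ.

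Three distinct frames cannot agree outside a single coordinate. So during $[\tau_l,\tau_{l+2}]$ the players between them visit tip $i_l$ and another tip. Projected to one tree, their walks in this interval start together, and so cover all of leg $i_l$. Thus $2^{i_l}\le2(\tau_{l+2}-\tau_l)$ for $l\le p-2$, and
$$\sum_{l<p}2^{i_l}\le4t+2^q.$$
On the other hand, at most $2^{j-1}$ frames agree in all of the coordinates $j,\dots,q$. So at least $p/2^{j-1}-1$ indices $l$ have $i_l\ge j$, and
$$\sum_{l<p}2^{i_l}\ge\sum_{j=1}^q2^{j-1}\Big(\frac p{2^{j-1}}-1\Big)\ge qp-2^q.$$
For $t=q2^q/16$ these inequalities give $p\le2^{q-1}$. Against a uniform frame, the expected time is therefore at least $q2^q/32\ge q\Phi/640$. ∎

The best exponent of the logarithm in Theorem 2 thus lies between $1$ and $3/2$. We have not determined it.
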